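\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Pow}{\mathrm{Pow}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{ex}[theo]{Example}

\title[Multiobjective Linear Programming along one central path]
{Solving Multiobjective Linear Programming along the central path of one
semidefinite program of polynomial size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Blanco, Puerto and Ben-Ali proposed to obtain the Pareto-optimal extreme points
of a Multiobjective Linear Program (MOLP) from Semidefinite Programs (SDP) whose
size is not polynomial. We show that one SDP of polynomial size is enough if its
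central path is used in place of its optimal set. For every MOLP with rational
data and bounded feasible region, and every $\delta>0$, we construct an SDP in
time polynomial in the input length and $\log(1/\delta)$. Its central path, read
by dividing a block of variables by a homogenizing variable, is within Hausdorff
distance $\delta$ of the entire Pareto-optimal set. Rounding the iterates of a
standard path-following method gives exactly the Pareto-optimal faces, extreme
points included. The number of iterations is not polynomial. For a fixed number
of objectives, a variant finds all maximal Pareto-optimal faces in a number of
iterations polynomial in the number of constraints and a bound on the
subdeterminants of the data. We also prove that the Pareto-optimal set of every
such MOLP is a projection of that of a biobjective linear program of polynomial
size. It follows that SDP whose optimal sets describe the convex hull of the
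Pareto-optimal set need superpolynomial size in the worst case, even for two
objectives.
\end{abstract}

\maketitle

\section{Introduction}

A linear program can be solved by pivoting along the boundary of its feasible
region or by following a central path through the interior. In Multiobjective
Linear Programming (MOLP), where the task is to describe the entire
Pareto-optimal set, the boundary methods have well-established counterparts.
There are multiobjective simplex algorithms (Yu and Zeleny \cite{YZ}), and there
are primal and dual algorithms in the outcome space (Benson \cite{Benson},
Ehrgott, L\"ohne and Shao \cite{ELS}). For a fixed number of objectives, the
nondominated extreme outcomes can be listed in output-polynomial time
(B\"okler and Mutzel \cite{BM}).

Interior point methods have been harder to transfer. A central path has a single
limit, which identifies a single face. These methods have therefore served
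mainly to solve many scalarized problems, as in the warm-start scheme of Fliege
\cite{Fliege}. The lack of an interior point algorithm for the whole
Pareto-optimal set was pointed out in \cite{ELS}. In response, Blanco, Puerto and
Ben-Ali \cite{BPB} encoded the Pareto-optimal extreme points in the solutions of
finitely many Semidefinite Programs (SDP). They identified the size of these
programs as the main drawback of their approach, and argued from the hardness of
MOLP that polynomial size should not be expected. Other SDP approaches
approximate the Pareto front by polynomials whose degree grows with the accuracy
\cite{GH,MHL,AE}.

The goal of this paper is to remove that drawback. We construct a single SDP
\emph{of polynomial size} on which an ordinary path-following method, run once,
finds the entire Pareto-optimal set. For problems with rational data and a
bounded feasible region, and for any number $k\geq2$ of objectives, we prove the
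following.
\begin{enumerate}
\item The SDP has a vector variable $X$ and a scalar variable $\tau$. Along its
central path, $X/\tau$ stays within $\delta$ of the Pareto-optimal set and passes
within $\delta$ of each of its points. The SDP is built in time polynomial in the
input length and $\log(1/\delta)$. Declaring the small slacks of the iterates to
be zero gives all the Pareto-optimal faces and no other face
(Theorem~\ref{t:main} and Corollary~\ref{c:main}).
\item An approximate version holds over any bounded, strictly feasible
spectrahedron, with affine objectives scaled to $[0,1]$. For fixed $k$, the
short-step method produces an additive $\eps$-approximate Pareto set in
$\sqrt{\nu}\,\eps^{-(k-1)}$ iterations, up to constant and logarithmic factors,
where $\nu$ is the order of the SDP (Theorem~\ref{t:sweep}). In the worst case
such a set has $\Omega(\eps^{-(k-1)})$ points.
\item The Pareto-optimal set is exactly a projection of the Pareto-optimal set
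of a \emph{biobjective} linear program of polynomial size
(Theorem~\ref{t:two}). Consequently, SDP whose \emph{optimal sets} describe its
convex hull, as exact moment relaxations do, need superpolynomial size in the
worst case already for $k=2$. This requires no complexity assumption
(Corollary~\ref{c:lower}).
\end{enumerate}

There is no conflict with the hardness of MOLP, because the path has to be
followed until the objective is doubly exponentially small. We count Newton
steps in exact arithmetic, starting from the analytic center. Their number is
not bounded by a polynomial in the input or the output, and we claim no advantage
in running time over \cite{ELS,BM}. What we show is that the whole enumeration can
be left to the path-following method itself, on one small program, with no outer
loop over weights.

Several ingredients come from earlier work. Deza et al.\ \cite{DNPT} made a
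central path visit all the vertices of the Klee--Minty cube by adding
exponentially many redundant constraints. Disser and Skutella \cite{DS} showed
that the iterates of the simplex method can solve a problem much harder than its
input. Our recursion of sums and minima adapts the one with which Allamigeon,
Benchimol, Gaubert and Joswig \cite{ABGJ} made a central path oscillate. The
comparison of central points with maxima over sublevel sets comes from
\cite{ABGJ,AGV,ADLNV}. Repeated squaring in SDP goes back to Khachiyan; see
\cite{BTN} for conic representations of powers. Augmented Chebyshev
scalarizations are due to Steuer and Choo \cite{SC83}. Theorem~\ref{t:two} uses
the idea of Sugishita and Carvalho \cite{SC} of decoding many variables from one
parameter by a lexicographic linear program.

Section~\ref{s:molp} collects the facts that we need about MOLP and central
paths. In Section~\ref{s:sys} we build the SDP and analyze its path.
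Section~\ref{s:sdp} applies it to MOLP and gives an example.
Section~\ref{s:lower} contains the reduction to two objectives and the lower
bound, and Section~\ref{s:concl} concludes.

\section{Multiobjective linear programming and central paths}\label{s:molp}

Throughout, $\log$ is the logarithm to base $2$, $\|\cdot\|$ is the maximum norm
and $\one$ is the vector of ones. We consider
\begin{align}
v\text{-}\min\;& Cx=(c^1x,\ldots,c^kx)\tag{MOLP}\label{molp}\\
\text{s.t. }& x\in P:=\{x\in\R^n: Ax\geq b\},\nonumber
\end{align}
where $k\geq2$ and the $m$ rows of $A$ include any sign constraints. We assume
that the data are integer, that $A$ has no zero row, and that $P$ is bounded with
nonempty interior. A rational problem over a polytope with more than one point is
brought to this form in polynomial time by parametrizing its affine hull. We
write $s_i(x)=A_{i\cdot}x-b_i$ for the slacks, and $\bar c=c^1+\cdots+c^k$.

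\begin{defi}
A point $x\in P$ is \emph{Pareto-optimal} if $x'\in P$ and $Cx'\leq Cx$ imply
$Cx'=Cx$. The set of these points is denoted by $X_E$. A \emph{Pareto-optimal
face} is a nonempty face of $P$ contained in $X_E$.
\end{defi}

Let $\Delta$ be an integer upper bound on the absolute values of the
subdeterminants of the matrix with rows $(A_{i\cdot},b_i)$, $(c^i,0)$ and
$(\bar c,0)$. Hadamard's inequality provides one of polynomial encoding length.
Put $H=n\Delta$. The rows $A_{i\cdot}$, $c^i$ and $\bar c$ have $\ell_1$-norm at
most $H$. By Cramer's rule, $\|x\|\leq H$ on $P$, and each slack at a vertex is
either $0$ or in $[1/\Delta,\Delta]$. We use Hoffman's error bound in the
following form \cite[Theorem 10.5]{Schrijver}.

\begin{lem}\label{l:hoff}
Let $M$ be an integer matrix with $n$ columns whose subdeterminants are at most
$\Delta$ in absolute value. Suppose that $Mx'\geq d$ is solvable and that
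$Mx\geq d-\sigma\one$ with $\sigma\geq0$. Then some solution $x'$ satisfies
$\|x-x'\|\leq n\Delta\sigma$.
\end{lem}

\begin{lem}\label{l:molp}
The following statements hold.
\begin{enumerate}
\item The smallest face of $P$ containing a point of $X_E$ is Pareto-optimal.
\item For $x\in P$, let $E(x)$ be the set of minimizers of $\bar cx'$ over
$\{x'\in P:Cx'\leq Cx\}$. Then $E(x)\subseteq X_E$, and any point $x'$ of $E(x)$
nearest to $x$ satisfies $\|x-x'\|\leq H\bar c(x-x')$.
\item If $\bar x\in X_E$, $x\in P$ and $Cx\leq C\bar x+\sigma\one$ with
$\sigma\geq0$, then both $\|C(x-\bar x)\|$ and $|\bar c(x-\bar x)|$ are at most
$H^2\sigma$.
\item Every nonempty face $F$ contains a point $x_F$ such that
$s_i(x_F)\geq1/(2H)$ whenever $s_i$ is not identically zero on $F$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) If $x'$ lies in the smallest face containing $x$, then $x=tx'+(1-t)x''$ with
$t>0$ and $x''\in P$. Replacing $x'$ by a point that dominates it would give a
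point that dominates $x$.

(2) A point dominating a minimizer would be feasible and have a smaller value,
so $E(x)\subseteq X_E$. Let $v$ be the minimum. Apply Lemma~\ref{l:hoff} to
$Ax'\geq b$, $Cx'\leq Cx$, $\bar cx'\leq v$. The point $x$ can violate only the
last inequality, by $\bar cx-v$.

(3) Lemma~\ref{l:hoff} gives $x'\in P$ with $Cx'\leq C\bar x$ and
$\|x-x'\|\leq H\sigma$. Since $\bar x\in X_E$, we have $Cx'=C\bar x$.

(4) Average $\dim F+1$ affinely independent vertices of $F$. A slack that does
not vanish on $F$ is at least $1/\Delta$ at one of them, and
$(n+1)\Delta\leq2H$.
\end{proof}

Next, consider an SDP $\min\{g(\xi):Z(\xi)\succeq0\}$, where $g$ is linear and
$Z$ is an affine map into the symmetric matrices of order $\nu$. We call $\nu$
the \emph{order} of the SDP. Suppose that the feasible region is compact and that
some $\xi$ is \emph{strictly feasible}, that is, $Z(\xi)\succ0$. The
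\emph{central path} consists of the minimizers $\xi(\mu)$ of
$g(\xi)/\mu-\ln\det Z(\xi)$ for $\mu>0$. It is continuous, and $g(\xi(\mu))$
decreases to the optimal value as $\mu\downarrow0$. As $\mu\to\infty$, it tends to
the \emph{analytic center}, which maximizes $\det Z$ over the feasible region. A
matrix $Y\succeq0$ is \emph{dual feasible} if $\tr(YZ(\xi))-g(\xi)$ does not
depend on $\xi$.

\begin{defi}
A strictly feasible point $\xi$ is \emph{$\kappa$-central} if
$Z(\xi')\preceq\kappa Z(\xi)$ for every feasible $\xi'$ with
$g(\xi')\leq g(\xi)$.
\end{defi}

At such a point, no diagonal entry of $Z$ can be multiplied by more than
$\kappa$ without raising the objective. The next lemma shows that this holds
throughout the usual wide neighborhood of the central path.

\begin{lem}\label{l:central}
Let $Z=Z(\xi)\succ0$, let $Y\succ0$ be dual feasible and let $0<\gamma\leq1$.
If $\lambda_{\min}(ZY)\geq\gamma\tr(ZY)/\nu$, then $\xi$ is
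$(\nu/\gamma)$-central. In particular, the central path consists of
$\nu$-central points. If $\xi$ is the analytic center, then
$Z(\xi')\preceq\nu Z(\xi)$ for every feasible $\xi'$.
\end{lem}

\begin{proof}
Put $\mu=\tr(ZY)/\nu$, so that $Y\succeq\gamma\mu Z^{-1}$. If
$Z'=Z(\xi')\succeq0$ and $g(\xi')\leq g(\xi)$, then
\[
\gamma\mu\tr(Z^{-1}Z')\leq\tr(YZ')\leq\tr(YZ)=\nu\mu .
\]
The eigenvalues of $Z^{-1}Z'$ are nonnegative, so each is at most $\nu/\gamma$.
On the central path take $Y=\mu Z^{-1}$. At the analytic center, stationarity
gives $\tr(Z^{-1}Z')=\nu$ for all $\xi'$.
\end{proof}

\section{A system of matrix inequalities encoding the scalarizations}
\label{s:sys}

The construction does not need a polyhedral feasible region. In this section,
\[
S=\Big\{x\in\R^n: G_0+\sum_jx_jG_j\succeq0\Big\}
\]
is bounded and has a strictly feasible point, and the $G_j$ are symmetric of
order $m$. The objectives $z_1,\ldots,z_k$, with $k\geq2$, are affine and take
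values in $[0,1]$ on $S$. We fix $\eps\in(0,1)$ and $\kappa=2^a$, where $a\geq1$
is an integer.

The idea is the following. At a central point, the homogenizing variable $\tau$
is nearly as large as the current objective value $g$ allows. We arrange that
maximizing $\tau$ is a weighted Chebyshev scalarization, and that its weights run
through a fine net as $g$ decreases. The net is generated by the folding map
$\Lambda(t)=|2t-1|$.

\begin{lem}\label{l:tent}
Let $r\geq1$ be an integer and let $I_0,\ldots,I_N\subseteq[0,1]$ be closed
dyadic intervals of length $2^{-r}$. There is $t\in[0,1]$ whose iterates satisfy
$\Lambda^{jr}(t)\in I_j$ for $j=0,\ldots,N$.
\end{lem}

\begin{proof}
The map $\Lambda^r$ sends each $I_j$ onto $[0,1]$. Start from a point of $I_N$
and choose successive preimages in $I_{N-1},\ldots,I_0$.
\end{proof}

For affine expressions $\zeta,q,\zeta'$ and an integer $e\geq1$, let
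$\Pow_e(\zeta,q,\zeta')$ be the system
\[
\begin{pmatrix}\zeta_j&\zeta_{j-1}\\ \zeta_{j-1}&q\end{pmatrix}\succeq0,
\qquad j=1,\ldots,e,
\]
where $\zeta_0=\zeta$, $\zeta_e=\zeta'$, and $\zeta_1,\ldots,\zeta_{e-1}$ are new
variables. For $q>0$ it reads $\zeta_j/q\geq(\zeta_{j-1}/q)^2$. It is then
solvable if and only if
\begin{equation}\label{e:pow}
q\,(\zeta/q)^{2^e}\leq\zeta',
\end{equation}
and it is strictly solvable when \eqref{e:pow} is strict. For $q=0$ it is
solvable if and only if $\zeta=0\leq\zeta'$. The new variables always lie in
$[0,\max\{q,\zeta'\}]$. In particular, $\Pow_e(w/2,w,v)$ expresses
$0\leq w\leq2^{2^e}v$.

We now choose the parameters. Let $r=\lceil\log(24/\eps)\rceil$, and let $p$ be
the least positive integer such that
\begin{equation}\label{e:param}
\eps\,2^p\geq6(J+5a+5),\qquad\text{where } J=(k-2)r+p+1 .
\end{equation}
Put $T=2^p$, $\Theta=2^{J+1}$, and $\ell_j=2^{J+1-j}$ for $j=0,\ldots,J$. Each
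objective receives a level $j_i$, an exponent $T_i$ and a rescaled form $f_i$:
\begin{align*}
j_1&=J, & T_1&=T, & f_1&=(2+z_1)/2,\\
j_i&=(k-i)r, & T_i&=2^{(i-2)r}T, & f_i&=(2+z_i)/4\qquad(i=2,\ldots,k).
\end{align*}
Note that $\ell_0=\Theta$, $\ell_J=2$, and $\ell_{j_i}=4T_i$ for $i\geq2$. Let
$\hat f_i(\tau,X)$ be the linear form that equals $\tau f_i(X/\tau)$ for
$\tau>0$.

With the conventions $u_0=1$ and $v_0=g$, our program is
\begin{align}
\min\;& g\tag{SDP}\label{sdp}\\
\text{s.t. }& g\leq1,\quad y\geq0,\quad
 \begin{pmatrix}g&y\\y&1\end{pmatrix}\succeq0,\label{c:y}\\
&\Pow_{J+1-j}(w_j/2,\,w_j,\,v_{j-1}),&&j=1,\ldots,J,\label{c:w}\\
&0\leq u_j\leq u_{j-1}+w_j,\quad 0\leq v_j\leq u_{j-1},\quad v_j\leq w_j,
 &&j=1,\ldots,J,\label{c:uv}\\
&\tau G_0+\textstyle\sum_jX_jG_j\succeq0,\label{c:S}\\
&\Pow_{\log T_i}(\hat f_i(\tau,X),\,\tau,\,u_{j_i}),&&i=1,\ldots,k.\label{c:f}
\end{align}
We write $\xi$ for the vector of all the variables, and $Z(\xi)$ for the block
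diagonal matrix of the constraints. Apart from \eqref{c:S}, its blocks have order
one or two. Apart from the data of $S$ and of the $f_i$, its coefficients lie in
$\{0,\pm1,1/2\}$. From \eqref{e:param} and the minimality of $p$ we get
$J=O(kr+\log a)$ and $T=O((kr+a)/\eps)$. Since $k\leq J$ and $\log T_i\leq J$,
\begin{equation}\label{e:size}
\nu=m+O\big((kr+\log a)^2\big),\qquad
\Theta=O\big((kr+a)(48/\eps)^{k-1}\big).
\end{equation}

Constraint \eqref{c:w} means $0\leq w_j\leq2^{\ell_j}v_{j-1}$. For fixed
$g\in(0,1]$, the largest values of $u_j$ and $v_j$ allowed by
\eqref{c:w}--\eqref{c:uv} are therefore attained simultaneously. They are
positive, and are given by $\bar u_0=1$, $\bar v_0=g$ and
\begin{equation}\label{e:rec}
\bar u_j=\bar u_{j-1}+2^{\ell_j}\bar v_{j-1},\qquad
\bar v_j=\min\{\bar u_{j-1},\,2^{\ell_j}\bar v_{j-1}\}.
\end{equation}
Constraint \eqref{c:f} implies $\tau\geq0$. If $\tau=0$, then \eqref{c:S} forces
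$X=0$, because $S$ is bounded. If $\tau>0$, then \eqref{c:S}--\eqref{c:f} say
that
\begin{equation}\label{e:meaning}
x:=X/\tau\in S,\qquad \tau f_i(x)^{T_i}\leq u_{j_i}\quad(i=1,\ldots,k).
\end{equation}
As $f_i\geq1/2$ on $S$, the feasible region is compact. Every $g\in(0,1]$ occurs,
so the optimal value is $0$. To obtain a strictly feasible point, take
$g=y=1/2$ and give $w_j,u_j,v_j$ successively half of their upper bounds. Then
take $x$ strictly feasible for $S$ and $\tau>0$ small.

For a strictly feasible $\xi$ we put
\[
x(\xi)=X/\tau,\qquad\theta(\xi)=-\log g .
\]
We regard $\theta$ as time. The next definition covers both the central path and
the iterates of the methods that follow it.

\begin{defi}
A \emph{sweep} is a set $\Gamma$ of $\kappa$-central points of \eqref{sdp} such
that every number in $[a,\Theta]$ is within $2a+2$ of $\theta(\xi)$ for some
$\xi\in\Gamma$.
\end{defi}

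\begin{lem}\label{l:sweep}
Each of the following sets is a sweep.
\begin{enumerate}
\item The central path, if $\kappa\geq\nu$.
\item The first $O(\sqrt\nu\,\Theta)$ iterates of the short-step barrier method
started at the analytic center, if $\kappa\geq2\nu$.
\item The vertices of any polygonal line that consists of $\kappa$-central
points, starts with $g\geq1/\kappa$ and ends with $g\leq2^{-\Theta}$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The variable $g$ is a diagonal entry of $Z$, and $g=1$ is feasible. By
Lemma~\ref{l:central}, the analytic center has $g\geq1/\nu$, so $\theta\leq a$
there. Along the path, $\theta$ varies continuously and tends to infinity.

(2) The method divides $\mu$ by $1+1/(8\sqrt\nu)$ and takes one Newton step. If
the Newton decrement is at most $1/9$ initially, then it is at most $1/9$ after
every iteration, and every step has local norm at most $1/4$
\cite[Section 2.4]{Renegar}. At the analytic center we may start with $\mu=9$,
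because $0\leq g\leq1$ on the unit ball of the local norm.

At an iterate, let $\dot Z$ be the change in $Z$ given by the Newton step for the
current $\mu$. The Newton equation says that
$Y=\mu(Z^{-1}-Z^{-1}\dot ZZ^{-1})$ is dual feasible, and the eigenvalues of $ZY$
lie in $[8\mu/9,10\mu/9]$. Hence the iterate is $2\nu$-central by
Lemma~\ref{l:central}, and $g\leq\tr(ZY)\leq2\nu\mu$. Thus $\theta\geq\Theta$
after $O(\sqrt\nu(\Theta+\log\nu))$ steps, and $\log\nu\leq a\leq\Theta$. A step
of local norm at most $1/4$ multiplies $g$ by at least $3/4$, so it increases
$\theta$ by less than $1$.

(3) It suffices to show that $\theta$ changes by at most $4a+4$ along a segment
of $\kappa$-central points. Let its endpoints $\xi^1,\xi^2$ have objective values
$g_1>g_2$, and put $t=\sqrt{g_2/g_1}$. By \eqref{c:y}, the point
$t\xi^1+(1-t)\xi^2$ satisfies
\[
g\geq tg_1,\qquad y\leq t\sqrt{g_1}+\sqrt{g_2}=2t\sqrt{g_1}.
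\]
It remains feasible when $y$ is replaced by $\sqrt g$, and $y$ is a diagonal
entry of $Z$. Therefore $\sqrt{tg_1}\leq2\kappa t\sqrt{g_1}$, which gives
$g_1/g_2\leq(2\kappa)^4$.
\end{proof}

By Lemma~\ref{l:central}, part (3) applies to any long-step or
predictor-corrector method whose straight steps remain in a wide neighborhood
with $\gamma\geq\nu/\kappa$. We can now prove the result on which the paper
rests.

\begin{theo}\label{t:sweep}
Let $S$, $z_1,\ldots,z_k$, $\eps$ and $\kappa$ be as above.
\begin{enumerate}
\item If $\xi$ is a $\kappa$-central point of \eqref{sdp}, then $x(\xi)\in S$,
and no $x'\in S$ satisfies $z_i(x')\leq z_i(x(\xi))-\eps$ for all $i$.
\item For every sweep $\Gamma$ and every $\bar x\in S$, there is $\xi\in\Gamma$
such that $z_i(x(\xi))\leq z_i(\bar x)+\eps$ for all $i$.
\end{enumerate}
\end{theo}

\begin{proof}
For $g\in(0,1]$ and $x\in S$, define
\[
\Psi_g(x)=\max_i\big\{T_i\log f_i(x)-\log\bar u_{j_i}(g)\big\}.
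\]
Let $\xi$ be $\kappa$-central with objective value $g$. By \eqref{e:meaning},
$x(\xi)\in S$ and $\log\tau\leq-\Psi_g(x(\xi))$. For any $x'\in S$, there is a
feasible point with the same $g$, with the values \eqref{e:rec}, and with
$\tau'=2^{-\Psi_g(x')}$ and $X'=\tau'x'$. Since $\tau$ is a diagonal entry of
$Z$, we have $\tau'\leq\kappa\tau$. Consequently,
\begin{equation}\label{e:cheb}
\Psi_g(x(\xi))\leq\Psi_g(x')+a\qquad\text{for all }x'\in S .
\end{equation}

As a function of $z_i\in[0,1]$, $\log f_i$ has derivative greater than $1/3$. A
point $x'$ as in (1) would therefore satisfy
$\Psi_g(x')\leq\Psi_g(x(\xi))-T\eps/3$. This contradicts \eqref{e:cheb}, because
$T\eps/3>a$. Thus (1) holds.

To prove (2), we first estimate the weights $\bar u_j$. For $\theta\geq0$, put
$U_0=0$, $V_0=-\theta$ and
\[
U_j=\max\{U_{j-1},V_{j-1}+\ell_j\},\qquad
V_j=\min\{U_{j-1},V_{j-1}+\ell_j\}.
\]
These functions of $\theta$ are $1$-Lipschitz. A sum of two positive numbers lies
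between their maximum and twice their maximum. Hence, for $g=2^{-\theta}$,
induction on \eqref{e:rec} gives
\begin{equation}\label{e:trop}
U_j\leq\log\bar u_j\leq U_j+j,\qquad V_j\leq\log\bar v_j\leq V_j+j .
\end{equation}
We have $U_j+V_j=-\theta+\ell_1+\cdots+\ell_j=\Theta-\theta-\ell_j$. We also have
$U_j-V_j=|U_{j-1}-V_{j-1}-\ell_j|$ and $\ell_{j-1}=2\ell_j$, so that
$U_j-V_j=\ell_j\Lambda^j(\theta/\Theta)$. Adding the two identities,
\begin{equation}\label{e:U}
U_j(\theta)=\frac{\Theta-\theta}{2}
-\frac{\ell_j}{2}\big(1-\Lambda^j(\theta/\Theta)\big).
\end{equation}

Next we choose a time at which the weights fit $\bar x$. Let
$\varphi_i=\log f_i(\bar x)$. Then $\varphi_1\in[0,\log\frac32]$, and
$\varphi_i\in[-1,\log\frac34]$ for $i\geq2$. Therefore
\begin{equation}\label{e:alpha}
\alpha_i:=1+\frac12\Big(\varphi_i-\frac{T}{T_i}\varphi_1\Big)
\in\Big[\frac15,\frac45\Big],\qquad i=2,\ldots,k .
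\end{equation}
As $2^{1-r}\leq\eps/12$, the interval $[\alpha_i,\alpha_i+\eps/12]\subseteq[0,1]$
contains a dyadic interval of length $2^{-r}$. Lemma~\ref{l:tent} gives
$\theta^*\in[0,\Theta]$ with
\[
\alpha_i\leq\Lambda^{j_i}(\theta^*/\Theta)\leq\alpha_i+\eps/12,
\qquad i=2,\ldots,k .
\]
Since $j_k=0$, we have $\theta^*\geq\Theta/5\geq4T/5\geq a$.

Put $D=(\Theta-\theta^*)/2-T\varphi_1$. Substitute $\theta^*$ in \eqref{e:U},
using $\ell_{j_i}=4T_i$ for $i\geq2$ and $\ell_{j_1}=2$. This yields
\[
-1\leq U_{j_i}(\theta^*)-D-T_i\varphi_i\leq\eps T_i/6,\qquad i=1,\ldots,k .
\]
Take $\xi\in\Gamma$ with $|\theta(\xi)-\theta^*|\leq2a+2$, and let $g$ be its
objective value. By \eqref{e:trop} and the Lipschitz property,
\begin{equation}\label{e:fit}
-2a-3\leq\log\bar u_{j_i}(g)-D-T_i\varphi_i\leq\eps T_i/6+J+2a+2 .
\end{equation}
The left inequality gives $\Psi_g(\bar x)\leq-D+2a+3$. By \eqref{e:cheb},
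$\Psi_g(x(\xi))\leq-D+3a+3$. The right inequality of \eqref{e:fit} and
\eqref{e:param} now give, for every $i$,
\[
T_i\big(\log f_i(x(\xi))-\varphi_i\big)\leq\eps T_i/6+J+5a+5\leq\eps T_i/3 .
\]
The bound on the derivative of $\log f_i$ turns this into
$z_i(x(\xi))\leq z_i(\bar x)+\eps$.
\end{proof}

By \eqref{e:size}, the requirement $\kappa\geq2\nu$ can be met with
$a=O(\log(mkr))$. For fixed $k$, the short-step method then takes
$O(\sqrt\nu\,\eps^{-(k-1)}\log(2m/\eps))$ iterations. The exponent $k-1$ cannot
be improved. Indeed, let $S$ be a simplex with barycentric coordinates
$z_1,\ldots,z_k$. Then $z(x)\leq z(\bar x)+\eps\one$ implies
$\|z(x)-z(\bar x)\|\leq k\eps$, so every set with property (2) has
$\Omega(\eps^{-(k-1)})$ points.

\section{From the central path to the exact Pareto-optimal set}\label{s:sdp}

We return to \eqref{molp} and take $S=P$, described by the diagonal matrix of its
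slacks. Theorem~\ref{t:sweep} concerns approximate weak optimality. To pass to
$X_E$ itself, we perturb the objectives. Put $\eta=1/(2H^2)$ and consider the
linear forms
\begin{align}
&c^ix+\eta\,\bar cx,&&i=1,\ldots,k,\label{e:obj1}\\
&\bar cx+\eta x_j,\quad\bar cx-\eta x_j,&&j=1,\ldots,n.\label{e:obj2}
\end{align}
Each of these forms $h$ satisfies $|h|\leq2H^2$ on $P$, so that
$z=\frac12+h/(4H^2)$ takes values in $[0,1]$. Given $\kappa=2^a$, let
\[
\rho=\frac1{8mH\kappa},\qquad 0<\delta\leq\frac{\rho}{H^2},\qquad
\eps=\frac{\delta}{24H^6}.
\]
We denote by $(\mathrm{SDP}_1)$ the program \eqref{sdp} for the $k$ objectives
obtained from \eqref{e:obj1}. We denote by $(\mathrm{SDP}_2)$ the program for the
$k+2n$ objectives obtained from \eqref{e:obj1} and \eqref{e:obj2}. A strictly
feasible point $\xi$ of either program is rounded to the face
\[
F(\xi)=\{x\in P:\ s_i(x)=0\text{ for every }i\text{ with }
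s_i(x(\xi))\leq\rho\}.
\]

\begin{theo}\label{t:main}
Let \eqref{molp} satisfy the assumptions of Section~\ref{s:molp}.
\begin{enumerate}
\item If $\xi$ is a $\kappa$-central point of $(\mathrm{SDP}_1)$ or
$(\mathrm{SDP}_2)$, then $x(\xi)$ is within $\delta$ of $X_E$, and $F(\xi)$ is a
Pareto-optimal face.
\item If $\Gamma$ is a sweep of $(\mathrm{SDP}_1)$, then
$X_E=\bigcup_{\xi\in\Gamma}F(\xi)$, and every maximal Pareto-optimal face is one
of the $F(\xi)$.
\item If $\Gamma$ is a sweep of $(\mathrm{SDP}_2)$, then the Hausdorff distance
between $\{x(\xi):\xi\in\Gamma\}$ and $X_E$ is at most $\delta$. Moreover,
$\{F(\xi):\xi\in\Gamma\}$ is the set of all Pareto-optimal faces. In particular,
it includes every Pareto-optimal extreme point.
\end{enumerate}
\end{theo}

\begin{proof}
An error of $\eps$ in $z$ corresponds to an error of
$\sigma:=4H^2\eps=\delta/(6H^4)$ in the forms \eqref{e:obj1}--\eqref{e:obj2}.

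(1) Let $x=x(\xi)$, let $x'$ be a point of $E(x)$ nearest to $x$, and put
$d=\|x-x'\|$. By Lemma~\ref{l:molp}(2), $Cx'\leq Cx$ and $\bar c(x-x')\geq d/H$.
In passing from $x$ to $x'$, each form \eqref{e:obj1} decreases by at least
$\eta d/H=d/(2H^3)$. Each form \eqref{e:obj2} decreases by at least
$d/H-\eta d\geq d/(2H^3)$. Theorem~\ref{t:sweep}(1) therefore gives
$d<2H^3\sigma\leq\delta$.

Every slack that vanishes at $x'$ is at most $H\delta\leq\rho$ at $x$. Hence
$F(\xi)$ lies in the smallest face containing $x'$, which is Pareto-optimal by
Lemma~\ref{l:molp}(1). To see that $F(\xi)$ is nonempty, consider the sum of the
slacks that define it. Its minimum over $P$ is at most $m\rho<1/\Delta$ and is
attained at a vertex, so it is zero.

Before proving (2) and (3), we make an estimate that is common to both. Let
$\bar x\in X_E$. Theorem~\ref{t:sweep}(2) gives $\xi\in\Gamma$ such that
$x=x(\xi)$ satisfies $h(x)\leq h(\bar x)+\sigma$ for every form $h$ in use. Put
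$\omega=\max\{0,\max_ic^i(x-\bar x)\}$. By Lemma~\ref{l:molp}(3),
$|\bar c(x-\bar x)|\leq H^2\omega$. The forms \eqref{e:obj1} then give
$\omega\leq\sigma+\eta H^2\omega=\sigma+\omega/2$. Thus $\omega\leq2\sigma$, and
the same lemma yields
\begin{equation}\label{e:close}
\|C(x-\bar x)\|\leq2H^2\sigma\leq\delta,\qquad
|\bar c(x-\bar x)|\leq2H^2\sigma .
\end{equation}

(2) Let $F$ be a Pareto-optimal face, and choose $\xi$ as above for the point
$\bar x=x_F$ of Lemma~\ref{l:molp}(4). Apply Lemma~\ref{l:hoff} at $x_F$ to the
solvable system $Ax'\geq b$, $Cx'=Cx$. By \eqref{e:close}, it has a solution $x'$
with $\|x'-x_F\|\leq H\delta$. If $s_i$ does not vanish on $F$, then
\[
s_i(x')\geq\frac1{2H}-H^2\delta\geq\frac1{4H}.
\]
In $(\mathrm{SDP}_1)$, the constraints \eqref{c:f} involve $X$ only through $CX$.
Replacing $X$ by $\tau x'$ in $\xi$ therefore preserves feasibility and the value
of $g$. The entries $\tau s_i$ lie on the diagonal of $Z$, so $\kappa$-centrality
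gives
\[
s_i(x)\geq s_i(x')/\kappa\geq1/(4H\kappa)>\rho .
\]
Thus only slacks that vanish on $F$ enter the definition of $F(\xi)$, and
$F\subseteq F(\xi)$. By (1), equality holds when $F$ is maximal. Finally, $X_E$
is the union of the Pareto-optimal faces by Lemma~\ref{l:molp}(1).

(3) For $\bar x\in X_E$, the forms \eqref{e:obj2} and \eqref{e:close} give
$\eta\|x-\bar x\|\leq\sigma+2H^2\sigma$. Hence
$\|x-\bar x\|\leq6H^4\sigma=\delta$. Together with (1), this bounds the Hausdorff
distance. Now take $\bar x=x_F$ for a Pareto-optimal face $F$. The slacks that
vanish on $F$ are at most $H\delta\leq\rho$ at $x$. The others are at least
$1/(2H)-\rho>\rho$. Therefore $F(\xi)=F$.
\end{proof}

\begin{cor}\label{c:main}
Given \eqref{molp}, the bound $\Delta$ and a rational $\delta_0\in(0,1]$, one can
construct in polynomial time programs $(\mathrm{SDP}_1)$ and $(\mathrm{SDP}_2)$
with $\delta\leq\delta_0$ such that Theorem~\ref{t:main} applies to their central
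paths and to the iterates of the short-step method. For $\delta_0=1$, this
method, started at the analytic center, finds
\begin{enumerate}
\item the entire set $X_E$, as a union of faces, in $(km\Delta)^{O(k)}$
iterations on $(\mathrm{SDP}_1)$;
\item all Pareto-optimal faces and extreme points in $(km\Delta)^{O(k+n)}$
iterations on $(\mathrm{SDP}_2)$.
\end{enumerate}
\end{cor}

\begin{proof}
Take $\delta=\min\{\delta_0,\rho/H^2\}$, and let $K\in\{k,k+2n\}$ be the number of
objectives used. By \eqref{e:size}, $\nu=m+O(K^2\log^2(mH\kappa/\delta_0))$.
Hence the least power of two $\kappa$ with $\kappa\geq2\nu$ is
$O(m+K^2\log^2(KmH/\delta_0))$. For this choice, the order of the program and the
encoding length of its coefficients are polynomial, and Lemma~\ref{l:sweep}
applies. For $\delta_0=1$ we have $1/\eps=192\,m\kappa H^9$. Since $n<m$, the
iteration bounds follow from \eqref{e:size} and Lemma~\ref{l:sweep}(2).
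\end{proof}

The division by $\tau$ cannot be replaced by an affine map. Suppose that an
affine map $\pi$ sends the compact feasible region of an SDP of order $\nu\geq2$
into $P$. If $\xi'$ comes after $\xi$ on the central path, then
$\xi+(\xi-\xi')/(\nu-1)$ is feasible by Lemma~\ref{l:central}. Hence
$s_i(\pi\xi')\leq\nu s_i(\pi\xi)$. Now let $\pi\xi$ and $\pi\xi'$ be within
$\delta$ of two distinct vertices. A slack that vanishes only at the first of
them gives $1/H-H\delta\leq\nu H\delta$. So $\nu$ would have to grow like
$1/\delta$.

\begin{ex}
Consider the problem treated in \cite{ELS,BPB}: minimize $(x_1,x_2)$ subject to
\[
2x_1+x_2\geq4,\quad x_1+x_2\geq3,\quad x_1+2x_2\geq4,\quad 0\leq x_1,x_2\leq5 .
\]
To keep the numbers simple, we apply Theorem~\ref{t:sweep} directly with
$z_i=x_i/5$. Here $\Theta=4T$, and \eqref{e:meaning} becomes
\[
\tau\Big(\frac{10+x_1}{10}\Big)^T\leq u_J,\qquad
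\tau\Big(\frac{10+x_2}{20}\Big)^T\leq1 .
\]
As $g$ decreases, the first constraint tightens and pushes $x_1$ down. By
\eqref{e:alpha}, the time $\theta^*$ assigned to a point $\bar x$ is such that
$\theta^*/\Theta$ is within $\eps/12$ of
\[
\alpha_2=\frac12+\frac12\log\frac{10+\bar x_2}{10+\bar x_1}.
\]
For the four Pareto-optimal extreme points, this formula gives:
\begin{center}
\begin{tabular}{|c|cccc|}\hline
$\bar x$&$(4,0)$&$(2,1)$&$(1,2)$&$(0,4)$\\\hline
$\alpha_2$&$0.257$&$0.437$&$0.563$&$0.743$\\\hline
\end{tabular}
\end{center}
At each of these times the central path satisfies
$X/\tau\leq\bar x+5\eps\one$, provided that $\kappa\geq\nu$. For small $\eps$, it
thus runs along the three Pareto-optimal edges from $(4,0)$ to $(0,4)$.
\end{ex}

\section{Optimal sets versus central paths}\label{s:lower}

We now show that the optimal set of a small SDP cannot play the role of its
central path, even for two objectives. This follows from a structural result,
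which uses the folding map once more.

\begin{theo}\label{t:two}
Let \eqref{molp} satisfy the assumptions of Section~\ref{s:molp}. One can
construct in polynomial time a biobjective linear program over a polytope whose
Pareto-optimal set has coordinate projection exactly $X_E$.
\end{theo}

\begin{proof}
Let $r=\lceil\log(48H^7)\rceil$ and $N=(n-1)r$. For variables $t_0,\ldots,t_N$,
let $\hat x\in\R^n$ have coordinates $\hat x_j=H(2t_{(j-1)r}-1)$. Define the
polytope $Q$ by
\begin{align*}
&t_0,\ldots,t_N\in[0,1],\qquad t_j\geq|2t_{j-1}-1|\quad(j=1,\ldots,N),\\
&x'\in P,\qquad\|x'-\hat x\|\leq d'\leq2H,\\
&x''\in P,\qquad Cx''\leq Cx',\qquad\|x''-x'\|\leq d''\leq2H,\\
&x\in P,\qquad s_i(x)\leq4H^2s_i(x'')\quad(i=1,\ldots,m).
\end{align*}
Call a point of $Q$ \emph{selected} if it lexicographically minimizes
\[
(t_1,\ldots,t_N,\ d',\ \bar cx'',\ d'')
\]
among the points of $Q$ with the same $t_0$.

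If the variables are chosen in the order in which they are introduced, every
admissible partial choice extends to a point of $Q$. Hence a selected point has
$t_j=\Lambda^j(t_0)$, its $x'$ is a point of $P$ nearest to $\hat x$, and its
$x''$ is a point of $E(x')$ nearest to $x'$. The last line of the system puts $x$
in the smallest face containing $x''$. So $x\in X_E$ by Lemma~\ref{l:molp}.

Conversely, let $F$ be a Pareto-optimal face, and put
$\sigma=2H2^{-r}\leq1/(24H^6)$. By Lemma~\ref{l:tent}, some selected point has
$\|\hat x-x_F\|\leq\sigma$. Then $\|x'-x_F\|\leq2\sigma$ and
\[
Cx''\leq Cx'\leq Cx_F+2H\sigma\one .
\]
Lemma~\ref{l:molp}(3), applied to $x'$ and to $x''$, gives
$\bar c(x'-x'')\leq4H^3\sigma$. By Lemma~\ref{l:molp}(2),
$\|x'-x''\|\leq4H^4\sigma$, and so $\|x''-x_F\|\leq6H^4\sigma\leq1/(4H^2)$. Every
slack that does not vanish on $F$ is therefore at least $1/(4H)$ at $x''$. Since
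all slacks are at most $H$ on $P$, every $x\in F$ satisfies the last line of the
system. The variable $x$ occurs in no objective. Hence the selected points
project exactly onto $X_E$.

It remains to make the selected points a Pareto-optimal set. The fibres of $Q$
over $t_0$ have a common integer constraint matrix. Let $\Delta'$ be Hadamard's
bound on its subdeterminants. We use \cite[Lemma 6]{SC}: for integer objectives
$o^1,\ldots,o^q$ and $W\geq3\Delta'\max_i\|o^i\|_1$, the lexicographic minimizers
coincide with the minimizers of $h=\sum_iW^{q-i}o^i$, for every right-hand side.
(The cones of feasible directions are generated by integer vectors of norm at
most $\Delta'$, and on these vectors the sign of $h$ is the lexicographic sign.)

Let $v(t_0)$ be the minimum of $h$ over the fibre. By Lemma~\ref{l:hoff}, $v$ has
a Lipschitz constant $R$ that is computable in polynomial time. The function
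$v(t_0)-(R+1)t_0$ is strictly decreasing. Hence a point of $Q$ is Pareto-optimal
for the two objectives $t_0$ and $h-(R+1)t_0$ if and only if $h=v(t_0)$, that is,
if and only if it is selected.
\end{proof}

\begin{cor}\label{c:lower}
There are a constant $c>0$ and biobjective linear programs over polytopes, of
arbitrarily large encoding length $L$, with the following property. If
$\conv X_E$ is the convex hull of the union of affine images of the optimal sets
of finitely many SDP, then the sum of their orders is at least $2^{L^c}$.
\end{cor}

\begin{proof}
Consider variables $x\in[0,1]^n$ and $Y_{ij}$, $i<j$, subject to
$0\leq Y_{ij}\leq\min\{x_i,x_j\}$. Take as objectives all the $x_i$, all the
$-x_i$, and $-\sum_{i<j} Y_{ij}$. A point is Pareto-optimal if and only if
$Y_{ij}=\min\{x_i,x_j\}$ for all $i<j$. Such a point is the average, over
$t\in[0,1]$, of the points $(\beta,(\beta_i\beta_j)_{i<j})$, where $\beta_i=1$ if
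$x_i\geq t$ and $\beta_i=0$ otherwise. The convex hull of the Pareto-optimal set
is therefore the correlation polytope
\[
\mathrm{COR}_n=\conv\{(\beta,(\beta_i\beta_j)_{i<j}):\beta\in\{0,1\}^n\}.
\]
Theorem~\ref{t:two} gives a biobjective program with $L=n^{O(1)}$ whose set
$\conv X_E$ projects onto $\mathrm{COR}_n$.

Suppose that SDP of total order $\nu$ describe $\conv X_E$ as in the statement,
and discard those with empty optimal set. Each optimal set is given by the matrix
inequality and one linear equation. Homogenize each of them with a nonnegative
multiplier, require the multipliers to sum to one, and add the homogenized
images. A zero multiplier contributes zero, because the images are bounded. This
represents $\conv X_E$, and hence $\mathrm{COR}_n$, as a linear image of an affine
section of the semidefinite cone of order at most $2\nu$. Lee, Raghavendra and
Steurer \cite{LRS} proved that every such representation of $\mathrm{COR}_n$ has
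order $2^{\Omega(n^{2/13})}$.
\end{proof}

As $X_E$ is a union of faces, $\conv X_E$ is the convex hull of the
Pareto-optimal extreme points. The first moments of an exact moment relaxation
range over the convex hull of the points that it encodes.
Corollary~\ref{c:lower} thus applies to every scheme of the kind proposed in
\cite{BPB}, whichever polynomial systems are used.

\section{Conclusions}\label{s:concl}

One run of a standard interior point method, on one SDP of polynomial size,
yields the entire Pareto-optimal set of a rational MOLP with a bounded feasible
region. The information is carried by the central path, read projectively. It
cannot be moved to the optimal set at polynomial size, even for two objectives.
The price is a long path. For a fixed number of objectives, the number of
iterations needed to obtain all maximal faces is polynomial in $m$ and $\Delta$,
but it does not decrease when the output is small. We leave open whether, for a
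fixed number of objectives, a single program of polynomial size can be followed
in a number of iterations that is polynomial in the input length and the number
of nondominated extreme outcomes.

\end{document}
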